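# Computing Near-Optimal Messages in Polynomial Time: The Exact Approximation Threshold at Every Privacy Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—A provider holds a useful variable $X$ and a sensitive variable $Y$, whose joint distribution is given as a finite rational table, and releases a message $M$ that may depend on both. Johnson, Zhao and Chakraborty [1] gave an iteration converging to the Pareto frontier of $I(M;X)$ against $I(M;Y)$. It uses exponentially many messages and comes with no bound on the number of iterations.**

**We determine, for every leakage budget, the best worst-case additive error achievable in polynomial time. Given rational $\epsilon\ge0$ and $\delta>0$, our deterministic algorithm returns a mechanism with $I(M;Y)\le\epsilon$ whose utility $I(M;X)$ is within $\theta(\epsilon)+\delta$ nats of optimal, in time polynomial in the input size and $1/\delta$. For each fixed $\epsilon$ and $\delta$, achieving error $\theta(\epsilon)-\delta$ is NP-hard. The function $\theta$ is given by a variational formula that does not involve the instance. It equals $1-(1+o(1))\sqrt{2\epsilon}$ as $\epsilon\to0$, and $(\ln\epsilon-\frac12\ln\ln\epsilon-\frac12+o(1))/\epsilon$ as $\epsilon\to\infty$.**

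## I. Introduction

Data shared for one purpose often supports other conclusions as well. A household may report its electricity use so that demand can be forecast, while wishing to conceal when its members are away. It must then decide what to send in place of the raw readings.

In the model of Chakraborty et al. [2], a variable $X$ describes the *whitelisted* inferences and a variable $Y$ the *blacklisted* ones. The provider sees both and draws a message from a distribution $p(M|X,Y)$. The message has utility $I(M;X)$ and leakage $I(M;Y)$.

The main theorem of [1] states that an alternating iteration converges to a minimizer of $I(M;Y)-\beta I(M;X)$. Each iteration handles up to $(|\mathcal X|+1)^{|\mathcal Y|}-1$ messages, and both scalability and complexity are left open there. Here we ask how much utility a polynomial-time algorithm must give up at each point of the frontier.

**Contributions.** Our main result is that, unless P = NP, the additive approximation threshold at leakage budget $\epsilon$ is exactly the number $\theta(\epsilon)$ of Definition 1. One algorithm attains it, up to any $\delta>0$, at all rational budgets (Theorem 3), and the matching hardness holds at each budget separately (Theorem 4). We also bound $\theta$ explicitly and find its asymptotics at both ends (Theorem 5). Along the way we show that the weighted problem of [1] can be solved to any accuracy $\delta$ in time $3^{|\mathcal Y|}$ times a polynomial (Theorem 2c).

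**Related work.** Zamani et al. [3] bound the same frontier using extensions of the functional representation lemmas, including that of Li and El Gamal [4]. The gap between their bounds depends on the source. The ring toss code of Hill et al. [5] amounts, in our terms, to a perfectly private mechanism with an infinite message alphabet that is within one nat of optimal. Thus the constant in our upper bound at $\epsilon=0$ is theirs.

Coban et al. [6] prove that deciding whether utility $H(X|Y)$ is attainable at $\epsilon=0$ is NP-complete. They solve that problem by a dynamic program over subsets, a device we also use in Theorem 2c. Bruno and Vaccaro [7] prove hardness for the information bottleneck and the privacy funnel, with gaps that vanish as the alphabets grow. A one-nat threshold is known for minimum entropy set cover [8], and our inner subproblem is a weighted form of the power-mean variant studied in [9].

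Several tools are borrowed. Concavity of coverage under Poisson rounding is from Dughmi et al. [10], and our outer loop is online gradient descent [11]. The set system in our reduction is Feige's [12], with the color symmetry used in [13]. Turning a bad instance for one algorithm into hardness for all algorithms follows the approach of Raghavendra [14].

**Organization.** Sect. II defines the problem and the function $\theta$. Sect. III identifies $\theta$ as the worst-case gap of a Poisson version of the dual problem. The algorithm is in Sect. IV and the hardness proof in Sect. V. Sect. VI evaluates $\theta$, and Sect. VII lists open questions.

## II. Preliminaries

**Notation.** An *instance* is a rational table $p(X,Y)$ on finite alphabets, with support $\mathcal D\subseteq\mathcal X\times\mathcal Y$. A *mechanism* is a table $p(M|X,Y)$ with finitely many messages. Logarithms are natural, and $\Delta$ is the set of distributions on $\mathcal X$. For $\beta\in(0,1)$ we always write
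$$r=\frac1{1-\beta},\qquad b=r-1=r\beta,\qquad\text{so that}\quad \frac1\beta=1+\frac1b .$$

> **Problem 1** (Inst: $p(X,Y)$ and rational $\epsilon\ge0$, Sol: $p(M|X,Y)$)
> $$\max\ I(M;X)\quad\text{s.t.}\quad I(M;Y)\le\epsilon \tag{P1}$$

**Weighted objective.** Up to a constant, the objective of [1] is
$$C_\beta(M)=I(M;Y)+\beta H(X|M).$$
Every mechanism satisfies
$$I(X;Y)\le I(M;Y)+H(X|M), \tag{1}$$
so $M=X$ minimizes $C_\beta$ for $\beta\ge1$. We therefore take $0<\beta<1$.

We use the standard *continuity bound*: two distributions on $n$ points at total variation distance at most $t\le1/2$ have entropies within $t\ln n+h_2(t)$ of each other, where $h_2$ is the binary entropy.

**The threshold.** Let $\nu$ be a measure on $(0,\infty)$ with finite tails $\nu\{u>s\}$, and let $L\ge0$ be a random variable with finitely many values. Take a Poisson process $\{u_i\}$ of intensity $\nu$ and independent copies $L_i$ of $L$. With $\sup\emptyset=0$, put
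$$\Phi_\nu(L)=\mathbb E\sup_i u_iL_i=\int_0^\infty\left(1-e^{-\mathbb E\,\nu\{u:\,uL>s\}}\right)ds .$$

**Definition 1.** *For $\sigma>0$, call $\nu$* $\sigma$-admissible *if $\Phi_\nu(L)\ge\|L\|_\sigma:=(\mathbb EL^\sigma)^{1/\sigma}$ for all such $L$. The* price *of $\nu$ is $\int u^{1/\beta}d\nu$. Let $A(\beta,\sigma)$ be the infimum of the prices of $\sigma$-admissible measures, and set*
$$\theta_\beta(\epsilon)=\inf_{\sigma>0}\left[\ln A(\beta,\sigma)-\frac\epsilon\beta\Big(1-\frac1\sigma\Big)\right],\qquad \theta(\epsilon)=\sup_{0<\beta<1}\theta_\beta(\epsilon).$$

**Lemma 1.** *a) $\theta_\beta(\epsilon)\le\ln A(\beta,1)\le\ln(1+b)/b$.*

*b) If $Z\in(0,1]$ is random with $\mathbb E\ln(1/Z)=\epsilon$, and $\psi(t)=\mathbb Ee^{-Zt}$, then*
$$\theta_\beta(\epsilon)\ge-\frac1b\ln\int_0^\infty\psi(t)^r\,dt .$$

*c) $0<\theta(\epsilon)\le1$ and $\theta(\epsilon)\ge1-\sqrt{2\epsilon}$. In particular, $\theta(0)=1$.*

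*Proof.* a) Let $\nu_b$ be the image of Lebesgue measure on $t>0$ under $u=re^{-bt}$. The point with the smallest $t$ alone contributes $\mathbb EL\int_0^\infty re^{-bt}e^{-t}dt=\mathbb EL$. Hence $\nu_b$ is $1$-admissible. Its price is $r^{1/b}$.

b) Let $\nu$ be $\sigma$-admissible with finite price $A$. Write it as the image of Lebesgue measure under a nonincreasing function $\phi\ge0$, ignoring zero values. If $L$ is Bernoulli with mean $z$, then
$$\Phi_\nu(L)=\int_0^\infty\phi(t)\,ze^{-zt}dt. \tag{2}$$
Admissibility gives $\int\phi(t)e^{-zt}dt\ge z^{1/\sigma-1}$. Averaging over $z=Z$ and applying the inequalities of Hölder and Jensen,
$$A^\beta\|\psi\|_r\ge\int\phi\psi\ge e^{(1-1/\sigma)\epsilon}.$$
Take logarithms and divide by $\beta$.

c) The upper bound follows from a). The constant $Z=e^{-\epsilon}$ gives $\theta(\epsilon)\ge(\ln(1+b)-\epsilon)/b$ for all $b>0$. This is positive for large $b$, and it is at least $1-b/2-\epsilon/b$. Optimize over $b$. □

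## III. Characterizing the Threshold

A *weight table* $w=(w_{xy})$ is positive on $\mathcal D$ and zero elsewhere. For $q\in\mathbb R_{\ge0}^{\mathcal X}$ let
$$F_w(q)=\sum_yp(y)\max_xq_x^\beta w_{xy},\qquad N(w)=\max_{q\in\Delta}F_w(q).$$
We write $N_Q(w)$ when $p(y)$ is replaced by another distribution $Q(y)$, and we abbreviate $\mathbb E\ln w_{XY}$ to $\mathbb E\ln w$. Our algorithm will replace $N$ with a tractable Poisson version.

**Definition 2.** *An* intensity *is a measure $\Lambda$ on pairs $(x,q)\in\mathcal X\times(0,\infty)$ with $\int q\,d\Lambda\le1$. Put $\Lambda_y(s)=\Lambda\{(x,q):q^\beta w_{xy}>s\}$ and*
$$G_w(\Lambda)=\sum_yp(y)\int_0^\infty\left(1-e^{-\Lambda_y(s)}\right)ds,\qquad \tilde N(w)=\sup_\Lambda G_w(\Lambda).$$
*The* Poisson value *of the instance is $\tilde C_\beta=\sup_w\,[\mathbb E\ln w-\ln\tilde N(w)]$.*

The function $G_w$ is concave. To interpret it, draw a Poisson process $\{(x_i,q_i)\}$ of intensity $\Lambda$, and let $\hat q_x$ be the largest $q_i$ with $x_i=x$. Then $G_w(\Lambda)=\mathbb EF_w(\hat q)$.

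**Lemma 2.** *a) For every mechanism, weight table $w$ and positive distribution $Q$ on $\mathcal Y$,*
$$C_\beta(M)+D_{KL}(p_Y\|Q)\ge\mathbb E\ln w-\ln N_Q(w).$$

*b) $N(w)/2\le\tilde N(w)\le N(w)$.*

*Proof.* a) We have
$$\mathbb E\left[\frac{Q(Y)}{p(Y|M)}\,p(X|M)^\beta w_{XY}\right]\le\sum_mp(m)\sum_yQ(y)\max_xp(x|m)^\beta w_{xy}\le N_Q(w).$$
Apply Jensen's inequality to the logarithm.

b) By homogeneity and concavity, $\mathbb EF_w(\hat q)\le N(w)\,\mathbb E(\sum_iq_i)^\beta\le N(w)$.

Conversely, fix $q\in\Delta$. For each $x$ with $q_x>0$, run a unit-rate Poisson process in time, in which an arrival at time $t$ creates the point $(x,q_xre^{-rt})$. This defines an intensity. For each $y$, use the first arrival of the $x$ maximizing $q_x^\beta w_{xy}$. This gives
$$G_w\ge F_w(q)\int_0^\infty(re^{-rt})^\beta e^{-t}dt=r^{-1/r}F_w(q)\ge F_w(q)/2.\qquad\square$$

The next theorem shows that $\theta_\beta(\epsilon)$ measures exactly how far the Poisson value can exceed the performance of a mechanism with budget $\epsilon$.

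**Theorem 1.** *Let $0<\beta<1$ and $\epsilon\ge0$.*

*a) For every instance, mechanism and $\sigma>0$,*
$$\tilde C_\beta\le I(M;Y)/\sigma+\beta H(X|M)+\beta\ln A(\beta,\sigma).$$
*Consequently, $I(M;Y)\le\epsilon$ implies $\tilde C_\beta\le\epsilon+\beta\big(H(X|M)+\theta_\beta(\epsilon)\big)$.*

*b) For every $\delta>0$ there is an instance with $X$ uniform, $I(X;Y)\le\epsilon$, and $\tilde C_\beta\ge\epsilon+\beta(\theta_\beta(\epsilon)-\delta)$.*

*Proof.* a) Fix $w$ and a $\sigma$-admissible $\nu$ of finite price $A$. Put $L_y(m)=\max_xp(x|m)^\beta w_{xy}$. Regard $L_y$ as a random variable under $p(m)$, and let $n_y=\|L_y\|_\sigma$. The variable
$$\frac{p(M)}{p(M|Y)}\left(\frac{L_Y(M)}{n_Y}\right)^\sigma$$
has mean at most $1$. Jensen's inequality therefore gives
$$\mathbb E\ln w-\beta H(X|M)\le\mathbb E\ln L_Y(M)\le I(M;Y)/\sigma+\ln\mathbb En_Y. \tag{3}$$

For each $(m,x)$ with $p(x|m)>0$, create points $(x,\,p(x|m)u^{1/\beta}/A)$ with intensity $p(m)\nu(du)$. The resulting $\Lambda$ has $\int q\,d\Lambda=1$. For a given $y$, keep only the points whose $x$ is a fixed maximizer in $L_y(m)$. Then
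$$\tilde N(w)\ge A^{-\beta}\sum_yp(y)\Phi_\nu(L_y)\ge A^{-\beta}\,\mathbb En_Y .$$
Combining this with (3) proves a).

b) Let $C^*$ be the supremum of $\tilde C_\beta$ over instances with $X$ uniform and $I(X;Y)\le\epsilon$. It is finite by a) with $M=X$. We must show that $\theta_\beta(\epsilon)\le(C^*-\epsilon)/\beta$.

If $\epsilon=0$, take $X$ and $Y$ constant and $w=1$. Eq. (2) and Hölder's inequality give $\tilde N(w)\le r^{-1/r}$. Thus $C^*/\beta\ge(\ln r)/b$, and Lemma 1a applies. Assume from now on that $\epsilon>0$.

Let $\mathcal N$ be the convex set of measures of price at most $1$. Their tails satisfy $\nu\{u>s\}\le s^{-1/\beta}$. By Helly's theorem and Fatou's lemma, $\mathcal N$ is compact in the vague topology. Each map $\nu\mapsto\Phi_\nu(L)$ is concave, and is continuous on $\mathcal N$ by dominated convergence.

A *type* $\tau=(\varphi,L)$ is a pair of positive functions on some $\mathbb Z_n$, viewed as random variables under the uniform distribution, with $\mathbb E\varphi=1$. Put
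$$a_\tau=\mathbb E[\varphi\ln\varphi],\qquad f_\tau(\nu)=\mathbb E[\varphi\ln L]-\ln\Phi_\nu(L).$$
Let $\mu$ be a finitely supported distribution on types with $\mathbb E_\mu a_\tau<\epsilon$. We claim that
$$\min_{\nu\in\mathcal N}\mathbb E_\mu f_\tau(\nu)\le C^*. \tag{4}$$

By repeating values, we may assume that the types share one $n$. Let $X$ be uniform on $\mathbb Z_n$. Independently draw $\tau\sim\mu$ and then $Z\sim\varphi_\tau/n$, and set $Y=(\tau,X+Z)$. Then $I(X;Y)=\mathbb E_\mu a_\tau<\epsilon$.

Let $\nu^*$ attain the minimum in (4), and put $c_\tau=1/\Phi_{\nu^*}(L_\tau)$. For $\nu\in\mathcal N$ and $0<t<1$, optimality and concavity give $\mathbb E_\mu\ln\big(1-t+tc_\tau\Phi_\nu(L_\tau)\big)\le0$. Dividing by $t$ and letting $t\to0$ yields $\mathbb E_\mu c_\tau\Phi_\nu(L_\tau)\le1$.

Give the pair $(x,(\tau,x+z))$ the weight $c_\tau L_\tau(z)$. For any intensity $\Lambda$, let $\nu\in\mathcal N$ be its image under $(x,q)\mapsto q^\beta$. The second coordinate of $Y$ is uniform given $\tau$, so concavity of $1-e^{-t}$ gives
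$$G_w(\Lambda)\le\mathbb E_\mu c_\tau\Phi_\nu(L_\tau)\le1.$$
Hence $\mathbb E\ln w-\ln\tilde N(w)\ge\mathbb E_\mu f_\tau(\nu^*)$. A small perturbation of $\mu$ and the $\varphi_\tau$ makes the instance rational, preserves $I(X;Y)<\epsilon$, and changes the left side arbitrarily little. This proves (4).

We now use Ky Fan's lemma [15, 9.10]: if each member of a convex family of lower semicontinuous convex functions from a compact convex set to $(-\infty,\infty]$ is at most $C^*$ somewhere, then all members are at most $C^*$ at a common point. So a single $\nu\in\mathcal N$ satisfies $\mathbb E_\mu f_\tau(\nu)\le C^*$ whenever $\mathbb E_\mu a_\tau<\epsilon$.

The convex hull of the points $(a_\tau,f_\tau(\nu))$ therefore avoids the open quadrant $\{a<\epsilon,\ f>C^*\}$. It contains a point with $a=0$, so a separating line is not vertical. Thus, for some $\alpha\ge0$,
$$f_\tau(\nu)\le C^*+\alpha(a_\tau-\epsilon)\quad\text{for all }\tau.$$

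Take $\sigma$ with $1/\sigma>\alpha$, and $\varphi\propto L^\sigma$. Then $\mathbb E[\varphi\ln L]-a_\tau/\sigma=\ln\|L\|_\sigma$, and we obtain $\Phi_\nu(L)\ge e^{\alpha\epsilon-C^*}\|L\|_\sigma$. By continuity this holds for every finitely valued $L\ge0$. Multiplying the points of $\nu$ by $e^{C^*-\alpha\epsilon}$ makes it $\sigma$-admissible, so $\ln A(\beta,\sigma)\le(C^*-\alpha\epsilon)/\beta$. Letting $1/\sigma\downarrow\alpha$ gives $\theta_\beta(\epsilon)\le(C^*-\epsilon)/\beta$. □

## IV. Approximating the Frontier in Polynomial Time

We now construct a mechanism whose cost is essentially at most the Poisson value, adding one message at a time. Powers, exponentials and logarithms are evaluated to polynomially many bits. All weights and scores have polynomially bounded logarithms, so the rounding errors can be absorbed into the stated tolerances. Normalizations, and the last step of Theorem 3, use exact rational arithmetic.

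**Lemma 3.** *Given $w$ and $0<\eta\le1$, a vector $q\in\Delta$ with $F_w(q)\ge e^{-\eta}\tilde N(w)$ can be found deterministically, in time polynomial in the input size, $1/\eta$, $1/\beta$ and $r$.*

*Proof.* Put $\xi=\eta/16$, $q_+=\xi^{-r}$ and $q_-=\xi^{1/\beta}/|\mathcal X|$. Each of the following changes to an intensity lowers $G_w$ by at most $\xi N(w)$.

- Delete the points with $q>q_+$. They contribute at most $N(w)\int_{q>q_+}q^\beta d\Lambda\le q_+^{\beta-1}N(w)$.
- Delete the points with $q<q_-$. They contribute at most $F_w(q_-,\dots,q_-)$.
- Round each remaining $q$ down to the grid $q_-(1+\xi)^i$.

The result is supported on a fixed set of polynomial size. Intensities on that set form a simplex, on which $G_w$ is a concave function given by an explicit finite sum. The ellipsoid method [16] maximizes it to within $\xi N(w)$. By Lemma 2b, we obtain $\Lambda$ with value $G\ge(1-8\xi)\tilde N(w)>e^{-\eta}\tilde N(w)$.

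Select each grid point $j$ independently with probability $1-e^{-\Lambda(j)}$. Let $\hat q_x$ be the largest selected score with label $x$, and let $\Sigma$ be the sum of all selected scores. Then
$$\mathbb E[F_w(\hat q)-\beta G\Sigma]\ge(1-\beta)G.$$
The conditional expectation after fixing some choices involves only maxima of independent two-valued variables, and is computed by sorting. We can thus fix the choices one at a time and reach a selection with
$$F_w(\hat q)\ge G(1-\beta+\beta\Sigma)\ge G\,\Sigma^\beta.$$
Here $\hat q\ne0$, and $q=\hat q/\|\hat q\|_1$ has $F_w(q)\ge G$. □

> **Algorithm 1** Message generation (parameters $\beta,\eta,T$)
>
> 1: $z\leftarrow0\in\mathbb R^{\mathcal D}$
> 2: **for** $m=1,\dots,T$ **do**
> 3: $\quad w_d\leftarrow e^{z_d}\quad\forall d\in\mathcal D$
> 4: $\quad$ find $q\in\Delta$ with $F_w(q)\ge e^{-\eta}\tilde N(w)$
> 5: $\quad x_{m,y}\leftarrow\arg\max_xq_x^\beta w_{xy}\quad\forall y$
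> 6: $\quad\pi_m(x,y)\leftarrow\mathbf 1[x=x_{m,y}]\;p(y)\,q_x^\beta w_{xy}/F_w(q)\quad\forall x,y$
> 7: $\quad z\leftarrow z+\eta(p-\pi_m)$
> 8: **return** $p(m|d)=\pi_m(d)/\sum_{m'}\pi_{m'}(d)$, or $1/T$ if the sum is zero

**Theorem 2.** *Let $0<\beta,\delta<1$. With $\eta=\delta/4$ and a suitable $T=\tilde O(|\mathcal D|/\delta^3)$, Algorithm 1 has the following properties:*

*a) it runs in time polynomial in the input size, $1/\delta$, $1/\beta$ and $r$;*

*b) its output satisfies $C_\beta(M)\le\tilde C_\beta+\delta$;*

*c) line 4 can instead maximize $F_w$ exactly in $O(|\mathcal X|3^{|\mathcal Y|})$ operations, and the output is then within $\delta$ of the optimum of $I(M;Y)-\beta I(M;X)$.*

*Proof.* a) This follows from Lemma 3, since $\|z\|_\infty\le\eta T$ throughout.

b) For a distribution $\pi$ on $\mathcal D$, let $c(\pi)=D_{KL}(\pi_Y\|p_Y)+\beta H(\pi_X)\ge0$. Let $z_m$ be the value of $z$ at the start of round $m$. For $\pi=\pi_m$, line 6 gives
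$$D_{KL}(\pi_Y\|p_Y)=\beta\,\mathbb E_\pi\ln q_X+\langle z_m,\pi\rangle-\ln F_w(q).$$
Since $H(\pi_X)\le-\mathbb E_\pi\ln q_X$, line 4 and Definition 2 imply
$$c(\pi_m)\le\langle z_m,\pi_m-p\rangle+\tilde C_\beta+\eta. \tag{5}$$
Line 7 gives $\|z_{m+1}\|_2^2\le\|z_m\|_2^2-2\eta\langle z_m,\pi_m-p\rangle+2\eta^2$. It also gives $z_{T+1}=\eta T(p-\bar\pi)$, where $\bar\pi$ is the average of the $\pi_m$. Summing (5), we find
$$\frac1T\sum_mc(\pi_m)+\frac{\eta T}2\|p-\bar\pi\|_2^2\le\tilde C_\beta+2\eta. \tag{6}$$

Theorem 1a with constant $M$, together with Lemma 1a, shows $\tilde C_\beta\le\ln|\mathcal X|+1$. So the total variation distance between $p$ and $\bar\pi$ is at most
$$t=\sqrt{|\mathcal D|(\ln|\mathcal X|+2)/(2\eta T)}.$$

Under the joint distribution $\pi_m(d)/T$, the quantity $I(M;Y)+\beta H(X|M)$ is at most the first term of (6). The actual joint distribution uses the same channel $p(m|d)$ with input $p$ in place of $\bar\pi$, so it lies within distance $t$. By the continuity bound, the cost changes by $O(t\ln(T|\mathcal D|)+h_2(t))$. This is at most $\delta/2$ for the stated $T$.

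c) For a map $f:\mathcal Y\to\mathcal X$, put $s_x=\sum_{y:f(y)=x}p(y)w_{xy}$. By Hölder's inequality, $\max_{q\in\Delta}\sum_xq_x^\beta s_x=(\sum_xs_x^r)^{1/r}$, attained at $q_x\propto s_x^r$. So it suffices to maximize $\sum_xs_x^r$ over $f$.

Process the symbols $x$ in turn, storing the best value for each subset of $\mathcal Y$ already assigned. Each step examines the $3^{|\mathcal Y|}$ pairs of disjoint subsets. By Lemma 2a, (5) now holds with $\inf_MC_\beta(M)$ in place of $\tilde C_\beta$, and the rest of b) is unchanged. □

**Theorem 3.** *There is a deterministic algorithm that, given an instance and rationals $\epsilon\ge0$ and $\delta>0$, returns a feasible solution to **P1** with utility within $\theta(\epsilon)+\delta$ of optimal. Its running time and number of messages are polynomial in the input size and $1/\delta$.*

*Proof.* Let $1/\eta$ be a large integer. Run Algorithm 1 with accuracy $\eta$ for each $\beta\in\{\eta,2\eta,\dots,1-\eta\}$, and add $M=X$ to the list of outputs. Let the $i$th mechanism have $I(M;Y)=a_i$ and $H(X|M)=h_i$. Choosing $i$ at random, independently of the data, and including it in the message averages both quantities.

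Let $h=\theta(\epsilon)+\inf\{H(X|M):I(M;Y)\le\epsilon\}$, so that $0\le h\le\ln|\mathcal X|+1$. By LP duality, the least leakage of a mixture with $H(X|M)\le h$ is
$$\max_{\beta\ge0}\ \min_i\ [a_i+\beta(h_i-h)].$$
At grid points the inner minimum is at most $\epsilon+\eta$, by Theorems 1a and 2b. On all of $[0,1]$ it is therefore at most $\epsilon+\eta'$, where $\eta'=\eta(\ln|\mathcal X|+2)$. For $\beta>1$, the term of $M=X$ is at most $I(X;Y)-h$, which by (1) is at most the minimum at $\beta=1$. So some mixture has $H(X|M)\le h$ and leakage at most $\epsilon+\eta'$.

Put $\zeta=\sqrt{2\eta'}$. Using upper estimates of $a_i$ and $h_i$ accurate to $\eta'$, solve the LP that minimizes $H(X|M)$ over mixtures with leakage at most $\epsilon+\zeta^2$. Its solution has $H(X|M)\le h+\eta'$. It remains to remove the excess leakage.

If $\epsilon\ge\zeta$, erase the message with probability $\zeta$. The leakage becomes at most $(1-\zeta)(\epsilon+\zeta^2)\le\epsilon$, and the utility drops by at most $\zeta\ln|\mathcal X|$.

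If $\epsilon<\zeta$, the leakage is at most $2\zeta$, and we reduce it to zero. Let
$$\mu(m,x,y)=p(m,x,y)\min\{1,\ p(m)/p(m|y)\}.$$
By Pinsker's inequality, $\mu$ has mass at least $1-\sqrt\zeta$. For each $y$, the nonnegative vectors
$$\Big(p(m)p(y)-\sum_x\mu(m,x,y)\Big)_m\quad\text{and}\quad\Big(p(x,y)-\sum_m\mu(m,x,y)\Big)_x$$
have the same sum. If that sum is positive, add to $\mu$ their product divided by it. The result has marginal $p(X,Y)$, makes $M$ independent of $Y$, and lies within distance $\sqrt\zeta$ of the previous distribution. The continuity bound controls the loss of utility.

In both cases, some $\eta$ inverse polynomial in $|\mathcal D|/\delta$ makes the total additional loss at most $\delta$. □

## V. Hardness at Every Budget

We combine the instance of Theorem 1b with a set system that hides its solution $M=X$.

**A coloring game.** Petrank [17] proved that, for some $c_0>0$, it is NP-hard to distinguish 3-colorable graphs $(V,E)$ (*yes* graphs) from graphs in which every 3-coloring leaves at least $c_0|E|$ edges monochromatic (*no* graphs).

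Give one player a uniformly random edge, and the other a uniformly random endpoint of it. The first answers with one of the six proper colorings of the edge, and the second with a color. They win if they agree on the endpoint. On a no graph they win with probability at most $1-c_0/2$. By Raz's theorem [18], they then win $\ell$ parallel copies with probability at most $2^{-c_1\ell}$, where $c_1>0$ depends only on $c_0$.

In the repeated game the questions are $\mathbf e\in E^\ell$ and $\mathbf v\in V^\ell$. Each of the $6^\ell$ answers $a$ to $\mathbf e$ restricts to an answer $a|_{\mathbf v}\in[3]^\ell$.

**A set system.** Fix an integer $k$. Let $Q$ be the distribution of $\omega=(\mathbf v,\mathbf e_1,\dots,\mathbf e_k,g)$, generated as follows. Draw $\mathbf v$ as in the game, draw the $\mathbf e_i$ independently from the game's distribution given $\mathbf v$, and draw an independent uniform function $g:[3]^\ell\to[k]$.

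For each triple $j=(i,\mathbf e,a)$, with $i\in[k]$ and $a$ an answer to $\mathbf e$, define
$$S_j=\{\omega:\ \mathbf e_i=\mathbf e,\ g(a|_{\mathbf v})=i\}.$$
Then $Q(S_j)=1/K$, where $K=k|E|^\ell$. For fixed $k$ and $\ell$ the system has polynomial size. The next lemma is Feige's argument [12], in the form we need.

**Lemma 4.** *Let $0<\gamma<1$. If $k$ is large in terms of $\gamma$, and $\ell$ is large in terms of $k$ and $\gamma$, then for every no graph and every $t\ge0$, the union of any $tK$ of the sets $S_j$ has measure at most $1-e^{-t}+\min\{\gamma,t\}$.*

*Proof.* The measure is at most $t$ by the union bound, so we need only prove the bound $1-e^{-t}+\gamma$. We may assume $t\le t_0=\ln(1/\gamma)$.

Let $\mathcal A_i(\mathbf e)$ be the set of $a$ for which $(i,\mathbf e,a)$ is chosen, and let $B=\sum_i|\mathcal A_i(\mathbf e_i)|$. Then $\mathbb EB=tk$, so $B>B_0:=3t_0k/\gamma$ with probability at most $\gamma/3$.

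Say that $i\ne i'$ *collide* if some members of $\mathcal A_i(\mathbf e_i)$ and $\mathcal A_{i'}(\mathbf e_{i'})$ have the same restriction to $\mathbf v$. Consider the following strategy. The first player answers with a random member of $\mathcal A_i(\mathbf e)$. The second samples $\mathbf e'$ given $\mathbf v$ and restricts a random member of $\mathcal A_{i'}(\mathbf e')$. They win with probability at least $\Pr[B\le B_0\text{ and }i,i'\text{ collide}]/B_0^2$. So the probability that $B\le B_0$ and some pair collides is at most $k^2B_0^22^{-c_1\ell}\le\gamma/3$.

Without a collision, $\omega$ is uncovered exactly when $g$ avoids one specified value at each of at most $B$ arguments. By Jensen's inequality, the uncovered measure is therefore at least
$$\mathbb E(1-1/k)^B-2\gamma/3\ge(1-1/k)^{tk}-2\gamma/3\ge e^{-t}-\gamma,$$
where the last step holds for all $t\le t_0$ once $k$ is large. □

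**Theorem 4.** *Fix a rational $\epsilon\ge0$ and $0<\delta<\theta(\epsilon)$. Unless P = NP, no polynomial-time algorithm returns, on every instance, a mechanism with $I(M;Y)\le\epsilon$ and utility within $\theta(\epsilon)-\delta$ of the optimum of **P1**.*

*Proof.* By Theorem 1b we can fix $\beta$, an instance with $X$ uniform and $I(X;Y)\le\epsilon$, and a weight table, scaled so that $w\le1$, such that
$$\mathbb E\ln w-\ln\tilde N(w)>\epsilon+\beta\big(\theta(\epsilon)-\delta/2\big). \tag{7}$$
These objects do not depend on the graph. Take $k$ to be a multiple of $|\mathcal X|$, and fix a map $x(\cdot):[k]\to\mathcal X$ that takes each value equally often. For $j=(i,\mathbf e,a)$, write $x(j)=x(i)$.

*The new instance.* Let $X'$ be a uniformly random triple $j$. Given $X'=j$, independently draw $Y\sim p(\cdot|x(j))$ and $\omega\sim Q(\cdot|S_j)$, and set $Y'=(Y,\omega)$. This rational table is computable in polynomial time. Let $Q'=p_Y\times Q$.

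*Yes graphs.* Fix a proper coloring. Permuting its colors separately in each coordinate gives $6^\ell$ tuples of colorings, and each answer to $\mathbf e$ arises from exactly one tuple. Let $M'$ be the tuple that produces the answer in $X'$. Each value of $M'$ leaves $K$ equally likely triples, so $H(X'|M')=\ln K$.

The sets of these $K$ triples partition the space. Indeed, if the tuple colors $\mathbf v$ by $c$, then $\omega$ lies only in the set with $i=g(c)$ and $\mathbf e=\mathbf e_i$. Writing $j$ for this triple, we have $p(y,\omega|m')=Q(\omega)p(y|x(j))$. Since $x(j)$ is uniform under $Q$, this distribution has divergence $I(X;Y)$ from $Q'$. Hence $I(M';Y')\le I(X;Y)\le\epsilon$.

*No graphs.* Each $c\in[3]^\ell$ is the restriction of $2^\ell$ answers to any $\mathbf e_i$. Therefore
$$\frac{p(y,\omega)}{Q'(y,\omega)}=3^{-\ell}\sum_{c\in[3]^\ell}\frac{p\big(y\,|\,x(g(c))\big)}{p(y)}.$$
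For fixed $y$, the terms are independent under $Q$, have mean $1$, and lie in $[0,|\mathcal X|]$. Bounding divergence by $\chi^2$-divergence gives $D_{KL}(p_{Y'}\|Q')\le|\mathcal X|3^{-\ell}$.

Use the weights $w'_{j,(y,\omega)}=w_{x(j)y}\mathbf 1[\omega\in S_j]$, for which $\mathbb E\ln w'=\mathbb E\ln w$. Given a distribution $q$ on triples, let $\Lambda$ place mass $1/K$ at $(x(j),Kq_j)$ for each $j$ with $q_j>0$. This is an intensity for the original instance, and $\Lambda_y(s)\le s^{-1/\beta}$ by Markov's inequality. Exactly $K\Lambda_y(s)$ triples satisfy $(Kq_j)^\beta w_{x(j)y}>s$. Applying Lemma 4 for each $y$ and $s$,
$$K^\beta\sum_{y'}Q'(y')\max_jq_j^\beta w'_{jy'}\le G_w(\Lambda)+\int_0^\infty\min\{\gamma,s^{-1/\beta}\}\,ds\le\tilde N(w)+r\gamma^{1/r}.$$
By Lemma 2a, every mechanism $M'$ then satisfies
$$C_\beta(M')\ge\beta\ln K+\mathbb E\ln w-\ln\big(\tilde N(w)+r\gamma^{1/r}\big)-|\mathcal X|3^{-\ell}.$$
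Choose the constant $\gamma$ small, and then the constants $k$ and $\ell$ large. By (7), every $M'$ with $I(M';Y')\le\epsilon$ has
$$H(X'|M')\ge\ln K+\theta(\epsilon)-\delta/2.$$

An algorithm with error $\theta(\epsilon)-\delta$ would return $H(X'|M')\le\ln K+\theta(\epsilon)-\delta$ on yes graphs. Evaluating its output to constant precision would separate the two cases. □

## VI. Evaluating the Threshold

Each admissible measure bounds $\theta$ from above, and Lemma 1b bounds it from below.

**Theorem 5.** *a) For $\epsilon>0$, let $R>1$ and $b_*>0$ solve $R-1-\ln R=\epsilon$ and $b_*^2=\epsilon(1+b_*)$. Then*
$$\theta(\epsilon)\le\ln\frac R{1+b_*}+\frac1{1+b_*}.$$

*b) As $\epsilon\to0$, $\ \theta(\epsilon)=1-(1+o(1))\sqrt{2\epsilon}$.*

*c) As $\epsilon\to\infty$, $\ \epsilon\,\theta(\epsilon)=\ln\epsilon-\frac12\ln\ln\epsilon-\frac12+o(1)$.*

*Proof.* When checking admissibility we normalize $\|L\|_\sigma=1$.

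a) Suppose first that $r<R$. Define $\sigma>1$ by $\sigma\beta=1-1/R$, and put $\kappa=r/R=\sigma-r(\sigma-1)$. On $(0,1]$ let
$$\mu=\kappa\big(\delta_1+(\sigma-1)v^{-\sigma-1}dv\big),$$
where $\delta_1$ is a unit atom at $1$. Direct integration gives
$$\int v^{1/\beta}d\mu=1,\qquad\int(vl-s)_+\,d\mu=\frac{\kappa s}\sigma\big((l/s)^\sigma-1\big)_+ .$$
Let $\nu$ be the image of $\mu(dv)\,dt$, for $t>0$, under $u=R^{1/\sigma}ve^{-bt}$. Its price is $R^{1/(\sigma\beta)}/r$.

Accept the points with the largest values of $V=vL$, at total rate exactly $1$ per unit time. Any atom at the cutoff is split by coin tosses. The cutoff $s$ is positive because $\mu$ has infinite mass. The first accepted point arrives at a standard exponential time, independent of its $V$. The mean of its $V$ is
$$s+\mathbb E\!\int(vL-s)_+d\mu\ \ge\ \Big(1-\frac1\sigma\Big)rs+\frac1\sigma\,\kappa s^{1-\sigma}\ \ge\ rR^{-1/\sigma},$$
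by the weighted AM–GM inequality. The factor $e^{-bt}$ has mean $1/r$, so $\nu$ is $\sigma$-admissible. Substituting in Definition 1,
$$\theta_\beta(\epsilon)\le1+\ln R-\ln(1+b)-\epsilon/b\qquad(r<R). \tag{8}$$

For $r\ge R$, Lemma 1a gives $\theta_\beta(\epsilon)\le(\ln R)/(R-1)$, which is the right side of (8) at $b=R-1$. That right side increases up to $b=b_*$ and decreases afterwards. Its value at $b_*$ is the claimed bound.

b) The lower bound is Lemma 1c. For the upper bound, fix $\sigma>1$, put $\Gamma=\sigma16^{\sigma-1}$, and let $b$ be so small that $c:=b\sigma\le1/\Gamma$ and $2\sigma\beta\le1/2$. Let $\nu'$ be the measure on $(0,1/2]$ with $\nu'\{u\ge s\}=(2s)^{-2\sigma}$. Its price is $2^{-1/\beta}/(1-2\sigma\beta)$. We show that $\nu_b+\nu'$ is $\sigma$-admissible, where $\nu_b$ is as in Lemma 1.

Let $L'=\min\{L,16\}$ and $m=\Phi_{\nu_b}(L')$. If $m\ge1$ we are done, so assume $m<1$. We first prove that
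$$m\ge\mathbb EL'^{\,\sigma}. \tag{9}$$

For unit-rate arrival times $t_i$, the variable $\sup_ie^{-bt_i}L'_i$ has distribution function $e^{-h(s)}$, where $h(s)=\frac1b\mathbb E\ln^+(L'/s)$. The function $h$ decreases continuously from $\infty$ to $0$ on $(0,\max L']$, and $-sh'(s)\le1/b$. So $v(t)=e^{bt}h^{-1}(t)$ is continuous, nonincreasing and at most $16$. Moreover,
$$m=\int_0^\infty v(t)\,re^{-rt}dt,\qquad\mathbb EL'^{\,\sigma}=c\int_0^\infty\sigma s^{\sigma-1}h(s)\,ds=\int_0^\infty v(t)^\sigma\,ce^{-ct}dt.$$

Choose $t_0$ with $v(t_0)=m$. Let $d$ be the common value of $\int(v-m)_+re^{-rt}dt$ and $\int(m-v)_+re^{-rt}dt$. Since $c<r$,
$$\int(v-m)_+\,ce^{-ct}dt\le\frac cr\,e^{(r-c)t_0}d,\qquad\int(m-v)_+\,ce^{-ct}dt\ge e^{(r-c)t_0}d.$$
The first inequality compares the densities on $[0,t_0]$. The second uses memorylessness at $t_0$ and the monotonicity of $v$. Pointwise, $v^\sigma-m\le\Gamma(v-m)_+-(m-v)_+$. Integrating against $ce^{-ct}$ and using $\Gamma c\le1$ proves (9).

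Let $\xi=\mathbb E[L^\sigma;L>16]$, so that $m\ge1-\xi$ by (9). The points of $\nu'$ with $uL\ge2$ have total intensity at least $\mathbb E[(L/4)^{2\sigma};L>16]\ge\xi$. One of them exists with some probability $\pi\ge\xi/(1+\xi)$, independently of the points of $\nu_b$. Hence
$$\Phi_{\nu_b+\nu'}(L)\ge2\pi+(1-\pi)(1-\xi)\ge1,$$
which proves admissibility.

The logarithm of the price of $\nu_b+\nu'$ is $1-b/2+O(b^2)$. So there is $b_0=b_0(\sigma)>0$ such that, for $b\le b_0$,
$$\theta_\beta(\epsilon)\le1-\Big(1-\frac1\sigma\Big)\Big(\frac b2+\frac\epsilon b\Big)\le1-\Big(1-\frac1\sigma\Big)\sqrt{2\epsilon}.$$
For $b>b_0$, Lemma 1a bounds $\theta_\beta(\epsilon)$ by a constant below $1$. Let $\epsilon\to0$, and then $\sigma\to\infty$.

c) Put $\rho=1/\sqrt{\ln\epsilon}$ and $\tau=\rho\epsilon$. The claim is that $\epsilon\,\theta(\epsilon)=\ln\tau-\frac12+o(1)$.

*Upper bound.* For $b\le\epsilon/2$, the right side of (8) is at most $\ln2-1+o(1)<0$. So assume $\lambda:=1/b\le2/\epsilon$. All estimates below are uniform in such $\lambda$ and in $L$. Set
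$$c=\frac{\ln\tau-1}\epsilon,\qquad\sigma=1+c\lambda,\qquad a=1+\frac1\tau,$$
$$\mu=a\,\delta_1+(\sigma-1)v^{-\sigma-1}\,\mathbf 1\big[0<v\le a^{-1/(\sigma-1)}\big]\,dv.$$
Let $\nu$ be the image of $\mu(dv)\,dt$ under $u=v\tau e^{-\tau t}$.

Keep only the points with $v=1$ or $vL\ge1$, and let $\bar\mu$ be the resulting intensity of $V=vL$ per unit time. The kept points with $uL>s$ have intensity $n(s)=\frac1\tau\int\ln^+(\tau V/s)\,d\bar\mu$. We use $1-e^{-n}\ge n-n^2/2$, Minkowski's inequality, and $\int_0^z\ln^2(z/s)\,ds=2z$ to get
$$\Phi_\nu(L)\ge\int V\,d\bar\mu-\frac1\tau\Big(\int\sqrt V\,d\bar\mu\Big)^2 .$$

Let $m=\mathbb E[L;L\le\epsilon^2]\le1$, and note that $\mathbb E\sqrt L\le\sqrt m+1/\epsilon$. Integrating over $v$,
$$\int V\,d\bar\mu=\mathbb E\max\{aL,L^\sigma\}\ge1+\big(a-\epsilon^{2(\sigma-1)}\big)m\ge1+\frac m\tau-o(1/\epsilon),$$
$$\int\sqrt V\,d\bar\mu\le a\,\mathbb E\sqrt L+\frac{\sigma-1}{\sigma-1/2}\le\sqrt m+O(1/\tau).$$
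Thus $\Phi_\nu(L)\ge1-o(1/\epsilon)$. Scaling the points by $1+o(1/\epsilon)$ makes $\nu$ $\sigma$-admissible.

Before scaling, the price is $\chi(a)\,\tau^\lambda/(1+\lambda)$, where $\chi(a)=a+\frac c{1-c}a^{1-1/c}$. Here $\chi(1)=1/(1-c)$, $\chi'(1)=0$, and $\chi''\le1/c$ on $[1,\infty)$. Also $\frac\epsilon\beta(1-\frac1\sigma)\ge\epsilon c\lambda=\lambda(\ln\tau-1)$. Since $c\tau^2=(1+o(1))\epsilon$, we conclude that
$$\theta_\beta(\epsilon)\le\ln\frac1{1-c}+\frac1{2c\tau^2}+\lambda-\ln(1+\lambda)+o(1/\epsilon)=\frac{\ln\tau-\frac12+o(1)}\epsilon .$$

*Lower bound.* In Lemma 1b, let $Z=1$ with probability $\rho$. Otherwise let $Z=z_0U^b$, where $U$ is uniform on $(0,1)$ and $z_0=\epsilon^2(1-\rho)^b$. Choose $b$ so that
$$\mathbb E\ln(1/Z)=(1-\rho)\big(b-b\ln(1-\rho)-2\ln\epsilon\big)=\epsilon.$$
Then $b=\epsilon(1+\rho^2/2+O(\rho^3))$, and $z_0\le1$ for large $\epsilon$. Because $\int_0^\infty e^{-u^b}du\le1$ for $b\ge1$,
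$$\psi(t)\le\rho e^{-t}+(1-\rho)\min\{1,(z_0t)^{-1/b}\}.$$

We bound $\int\psi^r$ on three intervals.

- On $[0,1]$ we have $\psi^r\le\exp(-\rho r(1-e^{-t}))$, whose integral is $(1+o(1))/(\rho r)$.
- On $[1,\epsilon]$ the integral is at most $\epsilon e^{-\rho r/2}$.
- On $[\epsilon,\infty)$ the first term in the bound on $\psi$ is at most $e^{-\epsilon/2}$ times the second. The integral is thus at most $2(1-\rho)^r(1+b)/z_0=O(1/\epsilon)$.

The total is at most $(1+o(1))/\tau$. Since $\rho^2\ln\tau\to1$, Lemma 1b gives
$$\theta(\epsilon)\ge\frac{\ln\tau-o(1)}b=\frac{\ln\tau-\frac12-o(1)}\epsilon.\qquad\square$$

## VII. Discussion

Theorems 3 and 4 settle the worst-case additive approximability of the frontier of [1] at each leakage budget. Unless P = NP, polynomial running time costs one nat of utility under perfect privacy. It costs a smaller but still positive amount at every positive budget, and the cost tends to zero as the budget grows.

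**Closed form.** Definition 1 specifies $\theta(\epsilon)$ exactly, but we have no closed form for it when $\epsilon>0$. At moderate budgets, the explicit bounds of Lemma 1c and Theorem 5a do not meet.

**Multiplicative guarantees.** The instances built in Theorem 4 have large optimal utility, so the reduction says little about the best achievable *fraction* of the optimum. We leave that question open.
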